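\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tmax}{t_{\max}}
\newcommand{\hc}{\hat{c}}
\newcommand{\hx}{\hat{x}}

\title{A Short Analysis of Pareto Optimization\\ with Sliding Window Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding window selection was introduced by Neumann and Witt to make the runtime
of Pareto optimization independent of the population size. Their main theorem
states an $\frac{\alpha}{2}(1-e^{-\alpha})$-approximation for monotone functions
of submodularity ratio~$\alpha$ under general integer costs. We give a short,
self-contained proof that replaces the simulation of the greedy algorithm by one
fixed threshold and one expectation. The theorem as printed needs a correction.
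We prove it, with the original algorithm and time budget, whenever the smallest
marginal cost is $o(\log n)$, and show that it can fail at $\Theta(\log n)$.
With a known change to the rule for empty windows, the same proof gives the
theorem without this restriction.
\end{abstract}

\section{Introduction}

Selecting a valuable subset within a budget is a basic task in combinatorial
optimization and machine learning. For a monotone objective with submodularity
ratio~$\alpha$ and a monotone cost function, a generalized greedy algorithm
achieves the factor $\frac{\alpha}{2}(1-e^{-\alpha})$ relative to the optimum
for a reduced budget~\cite{ZV16,QSYT17}. Qian, Shi, Yu and Tang~\cite{QSYT17}
showed that the evolutionary algorithm GSEMO, which treats value and cost as two
objectives, matches this guarantee in expected time $O(nBP_{\max}/\delta)$. Here
$n$ is the number of elements, $B$ the budget, $\delta$ the smallest marginal
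cost and $P_{\max}$ the largest population size.

To remove the factor $P_{\max}$, Neumann and Witt~\cite{NW23} proposed SW-GSEMO.
It takes parents from a window of cost values that moves from $0$ to $B$ in
$\tmax$ steps. Their main result \cite[Theorem~2]{NW23} states that for integer
costs and
\begin{equation}\label{eq:tmax}
\tmax=2en\,(B/\delta)\ln(n+B/\delta),
\end{equation}
the same guarantee is reached with probability $1-o(1)$. The technique was later
extended to stochastic constraints~\cite{NW24,NW26,YNN24}. All our statements
about~\cite{NW23} refer to the arXiv version of May 2023.

The proof in~\cite{NW23} follows the greedy algorithm insertion by insertion, as
do the related analyses in~\cite{RNNF22,LQ24,YNN24}. It imports
from~\cite{QSYT17} a lemma on the element of best gain-to-cost ratio, a
potential defined through the expressions $1-(1-\alpha j/(Bk))^k$, the
recurrence for this potential, and the treatment of the insertion that exceeds
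the budget. It then assigns a phase to each insertion and takes a union bound.
This leaves two gaps. The phases used are $\delta$ times longer than those that
\eqref{eq:tmax} provides, and the solution being followed may be displaced by a
cheaper one that the window has already passed.

\subsection{Our contribution}

We give one short argument (Theorem~\ref{thm:main}) that establishes the
guarantee of~\cite{NW23} in the following settings.
\begin{itemize}
\item For the original algorithm and the time budget \eqref{eq:tmax}, whenever
$\delta=o(\log(n+B/\delta))$.
\item For the original algorithm and every $\delta$, whenever
$\tmax=\omega(nB)$. This includes $\tmax=2enB\ln(n+B/\delta)$, the value that
corresponds to the phases used in~\cite{NW23}.
\item For every $\delta$ and the time budget \eqref{eq:tmax}, if empty windows
are handled as in Yan, Neumann and Neumann~\cite{YNN24}.
\end{itemize}
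Some such qualification is necessary, because the printed theorem is false for
large~$\delta$. Theorem~\ref{thm:lower} gives a counterexample with a submodular
objective, linear costs and $\delta=\Theta(\log(n+B/\delta))$.

Our proof does not follow the greedy algorithm or any particular solution. We
credit every insertion of an optimal element into the best solution up to the
window, provided that its gain-to-cost ratio meets one fixed threshold. After
such an insertion, we ignore the run until the window has advanced by the cost
incurred. As long as the target is missed, the total credit is bounded. By the
threshold, only a constant fraction of the run is then ignored. The remaining
steps earn too much credit in expectation for this to be likely. No recurrence,
tail bound or union bound is needed, and no earlier result is used without
proof.

Several ingredients are known. Averaging over the elements of an optimal
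solution comes from the stochastic greedy algorithm~\cite{MBKVK15}.
Crawford~\cite{Cra21} applied it to Pareto optimization under cardinality
constraints, also for a selection rule that favors the best solution below a
rising size bound. Her analysis is the closest to ours. Ratio thresholds are
standard for knapsack constraints~\cite{BV14}, as is the separate treatment of a
valuable single element~\cite{KMN99}, and our final estimate is an additive
drift argument~\cite{HY01}. What we add is the accounting that charges the
waiting time for the window to the value gained.

Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:alg} the
algorithm. Section~\ref{sec:main} contains the proof and
Section~\ref{sec:lower} the counterexample. We close with brief conclusions.

\section{Preliminaries}\label{sec:prelim}

We identify bit strings of length $n$ with subsets of $V=\{1,\dots,n\}$. For a
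set function $h$, let $h(v\mid x)=h(x\cup\{v\})-h(x)$. The function is
\emph{monotone} if all these marginal values are nonnegative.

\begin{definition}
The submodularity ratio $\alpha_h$ of a monotone function $h$ is the largest
$a\in[0,1]$ such that $h(v\mid x)\ge a\,h(v\mid y)$ for all $x\subseteq y$ and
$v\in V$. The function is submodular if $\alpha_h=1$.
\end{definition}

This is the ratio of~\cite{QSYT17}, which~\cite{NW23} adopts.\footnote{The
formula displayed in~\cite{NW23} has the cost function in the denominator. We
take this to be a misprint, since that quantity grows without bound when the
objective is rescaled.}
We are given a monotone objective $f\ge0$, a monotone cost function $c\ge 0$ and
a budget~$B$. The algorithm uses a monotone, integer-valued approximation $\hc$
with $c\le\hc\le\psi c$, where $\psi\ge1$, and $x$ is \emph{feasible} if
$\hc(x)\le B$. We write $\alpha=\alpha_f$ and assume, as in~\cite{NW23}, that
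\[
\delta=\min\{\hc(v\mid x): x\subseteq V,\ v\notin x\}>0 .
\]
We use the usual normalization $\hc(\emptyset)=0$; the end of
Section~\ref{sec:main} shows how to drop it. The guarantee is measured against
the following solution from \cite[Eq.~(4)]{QSYT17}; see also
\cite[Eq.~(3)]{LQ24}.

\begin{definition}
Let $K=\max\{|x|:c(x)\le B\}$, assumed positive, and let
$\kappa=1-\min_v c(v\mid V\setminus\{v\})/c(\{v\})$ be the curvature of~$c$. Put
$\beta=\alpha_c^2(1-\kappa)$ and $\rho_k=(1+\beta(k-1))/k$. Then $\hx$ is a
maximizer of $f$ subject to $c(x)\le B\alpha_{\hc}\,\rho_K/\psi$.
\end{definition}

For an exactly known linear cost function, $\hx$ is an optimal solution for
budget~$B$. We need only two elementary inequalities about $\hx$. They go back
to~\cite{ZV16,QSYT17}, and the second is immediate for linear costs.

\begin{lemma}\label{lem:sums}
Every $x\subseteq V$ satisfies
\[
\sum_{v\in\hx}f(v\mid x)\ge\alpha\,(f(\hx)-f(x))
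\qquad\text{and}\qquad
\sum_{v\in\hx}\hc(v\mid x)\le B .
\]
\end{lemma}

\begin{proof}
Add the elements of $\hx$ to $x$ one by one. The gains sum to at least
$f(\hx)-f(x)$, and $f(v\mid x)$ is at least $\alpha$ times the gain of~$v$. This
gives the first inequality.

For the second, assume $k=|\hx|\ge1$. Then $c(\hx)>0$, so $\alpha_{\hc}>0$. For
$v\notin y$ we have
$c(v\mid y)\ge\alpha_c\,c(v\mid V\setminus\{v\})\ge\beta c(\{v\})$. Taking
$y=\emptyset$ shows $\beta\le1$, so $1=\rho_1\ge\rho_2\ge\cdots$. In particular,
$c(\hx)\le B$ and $k\le K$. Building $\hx$ from a first element $u$ gives
$c(\hx)\ge c(\{u\})+\beta\sum_{v\in\hx\setminus\{u\}}c(\{v\})$, and averaging
over $u$ gives $c(\hx)\ge\rho_k\sum_{v\in\hx}c(\{v\})$. Hence
\[
\sum_{v\in\hx}\hc(v\mid x)\le\frac{\psi}{\alpha_{\hc}}\sum_{v\in\hx}c(\{v\})
\le\frac{\psi\,c(\hx)}{\alpha_{\hc}\,\rho_K}\le B.\qedhere
\]
\end{proof}

If $B<\delta$, the lemma forces $\hx=\emptyset$ and the problem is trivial. We
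therefore assume $B\ge\delta\ge1$.

\section{Sliding Window GSEMO}\label{sec:alg}

Let $f_1(x)=f(x)$ for feasible $x$ and $f_1(x)=-\infty$ otherwise. We write
$x\succeq y$ if $f_1(x)\ge f_1(y)$ and $\hc(x)\le\hc(y)$, and $x\succ y$ if in
addition one of the inequalities is strict. Let
\[
L=\tmax/B
\]
be the number of steps in which the window advances by one unit of cost. The
\emph{leader} $x_t$ is the solution of largest $f$-value among those of cost at
most $\lceil t/L\rceil$ in the population at the start of step~$t$.

\begin{algorithm}[ht]
$P\leftarrow\{\emptyset\}$\;
\For{$t=1,\dots,\lfloor\tmax\rfloor$}{
$W\leftarrow\{x\in P:\lfloor t/L\rfloor\le\hc(x)\le\lceil t/L\rceil\}$\;
Pick the parent uniformly from $W$, or by the fallback rule if $W$ is empty\;
Mutate the parent to obtain $y$\;
\If{no $z\in P$ satisfies $z\succ y$}{
$P\leftarrow\{z\in P: y\not\succeq z\}\cup\{y\}$\;}}
\caption{SW-GSEMO}\label{alg:sw}
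\end{algorithm}

We consider Algorithm~\ref{alg:sw} with two fallback rules. The \emph{uniform
fallback} of~\cite{NW23} picks the parent uniformly from~$P$. The \emph{leader
fallback} used in~\cite{YNN24} picks~$x_t$. Mutation flips each bit
independently with probability $1/n$, optionally conditioned on flipping at
least one bit. In both versions, any given one-bit flip has probability at least
$1/(en)$.

The empty set never leaves $P$ and strictly dominates all infeasible solutions.
The members of $P$ are thus feasible, have distinct integer costs, and increase
in value with their cost. It follows that $|P|\le\lfloor B\rfloor+1$, that
$|W|\le2$, and that a nonempty window $W$ contains the leader. Moreover, once a
solution $y$ has been created, $P$ always contains some $z\succeq y$. This gives
two properties of every step $t\le\tmax$.
\begin{itemize}
\item[(L1)] Given the past, $x_t$ is the parent with probability at least $p$,
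where $p=1/(\lfloor B\rfloor+1)$ for the uniform fallback and $p=1/2$ for the
leader fallback.
\item[(L2)] If a feasible $y$ with $\hc(y)\le\lceil t/L\rceil$ was created
before step $t$, then $f(x_t)\ge f(y)$.
\end{itemize}

\section{Runtime Bounds for General Cost Constraints}\label{sec:main}

The time budget \eqref{eq:tmax} gives $\delta L=2en\ln(n+B/\delta)$. It
therefore satisfies condition~(a) below when $\delta=o(\log(n+B/\delta))$, and
it always satisfies condition~(b). Asymptotic notation refers to $n\to\infty$,
and the whole instance may depend on~$n$.

\begin{theorem}\label{thm:main}
Consider SW-GSEMO with either
\begin{itemize}
\item[(a)] the uniform fallback and $L=\omega(n)$, or
\item[(b)] the leader fallback and $\delta L=\omega(n)$.
\end{itemize}
With probability $1-o(1)$, it finds within $\tmax$ steps a feasible solution of
value at least
\[
Q=\frac{\alpha}{2}\,(1-e^{-\alpha})\,f(\hx).
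\]
\end{theorem}

\begin{proof}
We may assume $Q>0$, so $\alpha>0$. Since $\hc$ is integer-valued, rounding $B$
down affects neither feasibility nor the inequalities of Lemma~\ref{lem:sums}.
We do so, keeping $L$ and $\hx$ fixed. Thus $B$ is an integer and $BL\le\tmax$.

Suppose first that $f(\{v\})\ge Q$ for some $v\in\hx$. By Lemma~\ref{lem:sums},
$\{v\}$ is feasible. The empty set lies in the window for $t<L$ and is the
leader for $t\le(\delta-1)L$. Under either condition, it is therefore the parent
with probability at least $1/2$ in each of $\omega(n)$ steps. Each of these
creates $\{v\}$ with probability at least $1/(2en)$, and the claim follows. So
assume that no such $v$ exists. Then
\begin{equation}\label{eq:small}
f(v\mid x)\le f(v\mid\emptyset)/\alpha<Q/\alpha
\qquad\text{for all $v\in\hx$ and $x\subseteq V$.}
\end{equation}

\emph{The threshold.} Let $R=Q+Q/\alpha$. Call $v\in\hx\setminus x$
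\emph{profitable} for $x$ if
\[
f(v\mid x)\ge\frac{26R}{25B}\,\hc(v\mid x).
\]
By convexity, $e^\alpha-1\le(e-1)\alpha$. Together with $2/(e-1)>1.16$ and
$\alpha\le1$, this gives
\[
\alpha\,(f(\hx)-Q)=2Q+\frac{2Q}{e^\alpha-1}-\alpha Q
\ge Q+1.16\,\frac{Q}{\alpha}\ge\frac{27}{25}R .
\]
Let $f(x)<Q$. By Lemma~\ref{lem:sums}, the gains $f(v\mid x)$ over $v\in\hx$ sum
to at least $27R/25$, and the elements that are not profitable contribute at
most $26R/25$. Hence
\begin{equation}\label{eq:profit}
\sum_{v\text{ profitable for }x}f(v\mid x)\ge R/25 .
\end{equation}

\emph{The trials.} We mark up to $m=\lfloor BL/26\rfloor$ steps $t_1<t_2<\cdots$
as trials, starting from $t_1=1$. Trial $i$ is held if all earlier trials were
held and $f(x_{t_i})<Q$. If step $t_i$ then picks $x_{t_i}$ and flips exactly
one bit~$v$, and $v$ is profitable for $x_{t_i}$, we record the gain
$g_i=f(v\mid x_{t_i})$ and the cost $d_i=\hc(v\mid x_{t_i})$. In all other
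cases, including trials that are not held, $g_i=d_i=0$. To let the window catch
up, we set
\[
t_{i+1}=t_i+1+\lfloor Ld_i\rfloor .
\]
Write $G_i=g_1+\dots+g_i$. We claim that if trial $i$ is held, then
\begin{equation}\label{eq:claim}
G_i<R,\qquad\text{and if $i<m$, then}\quad
t_{i+1}\le BL\ \text{ and }\ f(x_{t_{i+1}})\ge G_i .
\end{equation}
By induction, starting from $G_0=0$, we have $G_{i-1}\le f(x_{t_i})<Q$. So
\eqref{eq:small} gives $G_i<R$. By profitability, $d_1+\dots+d_i\le25B/26$, and
for $i<m$ we get $t_{i+1}\le m+25BL/26\le BL$. Let $y$ be the offspring if
$d_i>0$, and $y=x_{t_i}$ otherwise. Since $d_i$ is an integer and
$t_{i+1}>t_i+Ld_i$,
\[
\hc(y)\le\lceil t_i/L\rceil+d_i\le\lceil t_{i+1}/L\rceil\le B .
\]
Now (L2) yields $f(x_{t_{i+1}})\ge f(y)=f(x_{t_i})+g_i\ge G_i$, which
proves~\eqref{eq:claim}.

\emph{The expectation.} Let $q$ be the probability that no feasible solution of
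value at least $Q$ is found. In that event all $m$ trials are held,
by~\eqref{eq:claim}. Whether trial $i$ is held in a given step depends only on
the earlier steps. Thus (L1) and \eqref{eq:profit} show that $g_i$ has
conditional expectation at least $\frac{p}{en}\cdot\frac{R}{25}$ whenever trial
$i$ is held. Since $G_m<R$ in every run,
\[
R\ \ge\ \sum_{i=1}^m\mathrm{E}[g_i]\ \ge\ m\,q\,\frac{pR}{25en},
\qquad\text{that is,}\qquad q\le\frac{25en}{pm}.
\]
Finally, $pm\ge L/52-1$ under (a), and $pm\ge BL/52-1\ge\delta L/52-1$
under~(b). In both cases $q=o(1)$.
\end{proof}

The normalization of $\hc$ is inessential. Suppose $\hc(\emptyset)=c_0>0$ and
$\hx\neq\emptyset$. Then $\hc(v\mid x)\le(\hc(\{v\})-c_0)/\alpha_{\hc}$, so
Lemma~\ref{lem:sums} holds with $B-c_0$ in place of~$B$. We start the argument
at step $t_1=\lfloor c_0L\rfloor+1$, when the window has reached the empty set,
and use $B-c_0$ in the threshold, in $m$ and in~$p$. The rest is unchanged.

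\section{A Lower Bound for the Uniform Fallback}\label{sec:lower}

For large $\delta$, the window passes each solution quickly and is empty most of
the time. Cheap solutions of little value can then absorb the uniform choices.
The following theorem makes this precise.

\begin{theorem}\label{thm:lower}
For all large $n$ and every integer $\delta$ with $2\le\delta\le n^{1/4}$, there
is an instance with monotone submodular $f$, linear $\hc=c$, smallest marginal
cost $\delta$ and $B=12\delta$ on which SW-GSEMO with the uniform fallback and
the time budget \eqref{eq:tmax} reaches the value $Q$ with probability
$O((\log n)/\delta)$.
\end{theorem}

\begin{proof}
Take six \emph{heavy} elements of cost $2\delta$. The other elements are
\emph{light}, with costs spread as evenly as possible over
$\delta,\dots,2\delta-1$. Let $k(x)$ count the heavy elements of $x$, and put
\[
f(x)=k(x)+\min\{1,\,c(x)/(2\delta)\}.
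\]
This is a linear function plus a truncated linear function, so it is monotone
and submodular. With $\psi=1$, the solution $\hx$ is optimal for budget~$B$. The
heavy elements show $f(\hx)\ge7$, so $Q\ge\frac72(1-1/e)>2$. Reaching $Q$ thus
requires a solution with $k\ge2$. Note that $\tmax=\Theta(n\log n)$ and
$L=\Theta(n(\log n)/\delta)$, so $L>\sqrt n$.

In the steps $t\le\sqrt n$, the window contains only the empty set. Each such
step creates a light singleton of any given cost with probability
$\Omega(1/\delta)$. All solutions of cost below $2\delta$ have value
$c/(2\delta)$, so a light singleton is always accepted and can only be replaced
by one of the same cost. Except with probability
$\delta e^{-\Omega(\sqrt n/\delta)}=O(1/n)$, we therefore have $|P|\ge\delta$ in
all later steps.

Call a step $t$ \emph{regular} if no solution with $k\ge2$ was created before
it, and $t\le\sqrt n$ or $|P|\ge\delta$. Solutions with $k=1$ have value $2$,
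and those with $k=0$ have value at most~$1$. In a regular step, $P$ thus has at
most one member $z$ with $k(z)=1$, and replacing $z$ never increases its cost.
So $t/L-c(z)$ grows by at least $1/L$ per step. As $z$ lies in the window only
if $|t/L-c(z)|<1$, this happens in at most $2L+1$ regular steps. In every other
regular step with $t>\sqrt n$, the parent is $z$ with probability at most
$1/\delta$. The expected number of regular steps with parent $z$ is hence at
most
\[
\sqrt n+2L+1+\tmax/\delta=O(n(\log n)/\delta).
\]
Each of them creates a solution with $k\ge2$ with probability $O(1/n)$. Any
other regular step has to flip two heavy bits, which has probability
$O(1/n^2)$. The total success probability is at most
$O(1/n)+O((\log n)/\delta)+O(\tmax/n^2)=O((\log n)/\delta)$.
\end{proof}

For $\delta=\lceil C\ln n\rceil$ with a large constant $C$, the success
probability is at most $1/2$, and for $\delta=\lceil\ln^2n\rceil$ it tends
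to~$0$. Since $B/\delta=12$, the condition $\delta=o(\log(n+B/\delta))$ for the
original algorithm and time budget cannot be relaxed to
$\delta=O(\log(n+B/\delta))$.

\section{Conclusions}

The guarantee of SW-GSEMO for general cost constraints follows from a fixed
ratio threshold and a single expectation, once the waiting time for the window
is charged to the value gained. The argument covers the original algorithm up to
the order of $\delta$ at which the guarantee can fail, and the leader fallback
for all~$\delta$. For the latter, the logarithm in \eqref{eq:tmax} may be
replaced by any factor that tends to infinity. The proof uses the slack in the
factor $\frac\alpha2(1-e^{-\alpha})$ and does not address the separate
$(1-1/e)$ result of~\cite{NW23} for uniform constraints.

\end{document}
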